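# Balanced Capacity Scaling with Convex Costs: A Proof without Potentials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that capacity scaling turns any maximal balanced flow on a skew symmetric network into one of minimal separable convex cost, using $O(m\log U)$ shortest valid path computations. Here $m$ is the number of edges and $U$ bounds the flow on an edge. The path computations involve negative lengths, but no negative valid cycles. This result was stated by Soller, whose argument relies on vertex potentials that need not exist. We therefore change the inner loop of the algorithm. The proof rests on one observation: once the step size is halved, every negative cycle uses one of the first three residual steps of some edge. For matching networks with $n$ vertices, an implementation with Gabow's $f$-factor algorithm takes $O(m(m+n\log n)\log U)$ time, not counting the initial maximal flow.

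**Keywords:** Balanced Flow; Capacity Scaling; Convex Costs; Matching

## 1. Introduction

Degree constrained matching problems can be written as balanced flow problems on skew symmetric networks [1–4]. Soller [5] considered such flows with a convex cost on every edge. His main theorem says that, after one maximal flow has been computed, balanced capacity scaling finds a cheapest maximal flow. The stated time is $O(\log U\cdot m\cdot S(n,m))$, where $S(n,m)$ is the time for a shortest valid path.

We prove this result for the same problem, with the same scales and the same bound. We do not prove it for the pseudocode printed in [5], which cannot be right as it stands. As Section 3 shows, that pseudocode ignores lower bounds, and the invariant in its proof cannot be maintained. Our algorithm has a different inner loop, and its path subroutine must accept negative lengths.

Capacity scaling goes back to Edmonds and Karp [6]. It was extended to convex costs by Minoux [7], whose method, as presented in [8, Chapter 14], is the model for [5]. A polynomial algorithm for balanced flows can also be assembled from known parts. One solves a relaxation by Minoux's method or by proximity scaling [9], rounds it in the manner of Anstee [10, 11], and repairs the result with weighted matching [12]. Our proof needs no relaxation, rounding, potentials, excesses or artificial edges. It uses no outside result except that the path subroutine exists.

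Two of our ingredients are classical. Decomposing a symmetric circulation into mated cycles is due to Tutte [1], see also [4]. Inserting unit edges one at a time, and cancelling a shortest cycle through each, is a standard form of capacity scaling for linear costs. That elementary matching moves change an edge by at most two is also well known, see [13]. To our knowledge, the new step is Lemma 3, which lets these ideas pass directly from one scale to the next for convex costs.

Section 2 fixes the problem. Section 3 shows how to restore optimality after an edge is inserted, and Section 4 shows that few insertions are needed per scale. Section 5 contains the algorithm and the two main theorems. Section 6 gives an explicit running time, and Section 7 concludes.

## 2. Skew Symmetric Networks and Balanced Flows

**Definition: skew symmetric graph**

A finite directed graph without loops, possibly with parallel edges, is *skew symmetric* if it has fixed point free involutions $v\mapsto v'$ on vertices and $a\mapsto a'$ on edges with the following property. Whenever $a$ runs from $u$ to $v$, its *mate* $a'$ runs from $v'$ to $u'$.

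**Definition: balanced flow**

A *skew symmetric network* $N$ is such a graph, with $n$ vertices and $m$ edges, a source $s$, a drain $t=s'$, and integer bounds $0\le l_a=l_{a'}\le \mathrm{cap}_a=\mathrm{cap}_{a'}$.

A *balanced flow* is an integer vector $x$ with $x_a=x_{a'}$ that is conserved at all vertices other than $s$ and $t$. Its *value* is the net outflow of $s$. A *balanced circulation* is a balanced flow of value zero. We call $x$ *admissible* if $l\le x\le\mathrm{cap}$, and *maximal* if it is admissible and has the largest value among admissible balanced flows.

The problem is to minimize

$$C(x)=\sum_a C_a(x_a)$$

over the maximal balanced flows. Each $C_a$ is convex on the integers between $l_a$ and $\mathrm{cap}_a$. Evaluations of $C_a$ and arithmetic operations take unit time. Averaging $C_a$ and $C_{a'}$ does not change the cost of a balanced flow, so we assume $C_a=C_{a'}$.

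The networks of [5], which we call *matching networks*, have vertex set $\{s,t\}\cup X\cup X'$ and edges of the forms $si$, $ij'$ and $j't$ with $i,j\in X$, without repetitions. There an edge $ii'$ is its own mate and must carry even flow. We replace it by two parallel mates, each with cost function $\xi\mapsto C_{ii'}(2\xi)/2$ and with the bounds halved and rounded inwards. Matching networks are acyclic, so an admissible flow of value $b$ carries at most $b$ on each edge.

**Definition: valid path**

Let a skew symmetric graph have edge lengths with $\ell(e)=\ell(e')$. Paths and cycles are directed and simple. They are *valid* if they do not contain an edge together with its mate. This is the usual notion for unit capacities.

We write $S(n,m)\ge m$ for the time needed to find a shortest valid path between two given vertices, or to report that there is none. The graph has $O(n)$ vertices, $O(m)$ edges and no negative valid cycle. Polynomial algorithms for this task are given in [14, 15].

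## 3. Optimality of Balanced Flows

We first explain why we depart from [5]. The proof there asserts that the flow always has a vertex potential making all reduced costs in the restnetwork (the residual network) nonnegative.

Take the matching network of two triangles $123$ and $456$ joined by the edge $34$, with unit capacities and zero lower bounds. Give $34'$ and $43'$ cost $1$, and all other edges cost $0$. The only maximal balanced flow comes from the perfect matching $\{12,34,56\}$. Its restnetwork contains the cycle

$$2,\ 3',\ 4,\ 5',\ 6,\ 4',\ 3,\ 1',\ 2$$

of length $-2$. Potentials do not change the length of a cycle, so the asserted potential does not exist.

Moreover, the pseudocode in [5] sees lower bounds only through the maximal flow value. On the path $123$ with unit capacities, forcing the edge $12$ and forcing the edge $23$ give the same value, but no flow is admissible for both.

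We work with lengths directly instead.

**Definition: balanced set**

Let $H$ be a skew symmetric graph with lengths $\ell(e)=\ell(e')$. An edge set $F$ is *balanced* if $F=F'$ and at every vertex as many edges of $F$ enter as leave. Its length $\ell(F)$ is the sum of the lengths of its edges.

For balanced $F$, let $H_F$ be the skew symmetric graph obtained by reversing the edges of $F$ and negating their lengths. Write $\ell_F$ for its length function. An edge set $D$ is balanced in $H_F$ exactly when the symmetric difference $F\triangle D$ is balanced in $H$, and

$$\ell(F\triangle D)=\ell(F)+\ell_F(D). \tag{1}$$

If $K$ is a valid cycle, then $K\cup K'$ is balanced and has twice the length of $K$.

**Lemma 1:**

Let $F$ be a shortest balanced set of $H$. Then $H_F$ has no negative valid cycle.

Further, let $H^+$ arise from $H$ by adding an edge $e$ from $u$ to $v$ and its mate. Let $p$ be a shortest valid path from $v$ to $u$ in $H_F$, and put $K=p+e$. If $p$ exists and $\ell_F(K)<0$, then $F\triangle(K\cup K')$ is a shortest balanced set of $H^+$. Otherwise $F$ is one.

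**Proof:**

By (1), every balanced set of $H_F$ has nonnegative length. This gives the first claim.

Let $D$ be a balanced set of $H^+_F$ that contains $e$. Starting with $e$, grow a trail $Q$ in $D$ until it returns to $u$, never using an edge together with its mate. We cannot get stuck at a vertex $w\ne u$. Indeed, $Q$ enters $w$ once more than it leaves $w$. The mated trail $Q'$ is edge-disjoint from $Q$ and starts at $w'\neq w$, so it enters $w$ at least as often as it leaves $w$. Hence some edge of $D\setminus(Q\cup Q')$ leaves $w$.

Deleting closed subtrails from $Q$ leaves a valid cycle $L\subseteq D$ through $e$. So $p$ exists and $\ell_F(L)\ge\ell_F(K)$. The remainder $D\setminus(L\cup L')$ is a balanced set of $H_F$, and therefore

$$\ell_F(D)\ge 2\ell_F(L)\ge 2\ell_F(K).$$

Thus $\emptyset$ or $K\cup K'$ is a shortest balanced set of $H_F^+$, and (1) completes the proof. ∎

## 4. Balanced Capacity Scaling

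Let $x$ be an admissible balanced flow and $\Delta$ a positive integer.

**Definition: $\Delta$-optimal**

The flow $x$ is *$\Delta$-optimal* if $C(x+\Delta g)\ge C(x)$ for every balanced circulation $g$ such that $x+\Delta g$ is admissible.

In particular, a $1$-optimal flow is cheapest among the admissible balanced flows of its value.

**Definition: $\Delta$-restnetwork**

The graph $N(x,\Delta)$ has the vertices of $N$. For each edge $a$ of $N$ and each sign $\sigma=\pm1$ it has a *bundle* of parallel edges, directed like $a$ if $\sigma=1$ and against $a$ if $\sigma=-1$. The bundle has one edge of *rank* $r$ for each $r\geq1$ with $l_a\le x_a+\sigma r\Delta\le \mathrm{cap}_a$. This edge has length

$$C_a(x_a+\sigma r\Delta)-C_a\big(x_a+\sigma(r-1)\Delta\big).$$

Its mate is the edge of rank $r$ in the bundle of $a'$ and $\sigma$.

By convexity, the lengths in a bundle are nondecreasing in the rank. The graph may be large, but we never write it out in full.

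For an edge set $F$, let $g(F)_a$ be the number of its edges in the forward bundle of $a$ minus the number in the backward bundle. If $F$ is balanced, then $g(F)$ is a balanced circulation.

**Lemma 2:**

For every balanced set $F$ of $N(x,\Delta)$, the flow $x+\Delta g(F)$ is admissible and

$$C\big(x+\Delta g(F)\big)\le C(x)+\ell(F). \tag{2}$$

If $F$ is a shortest balanced set, this flow is $\Delta$-optimal.

**Proof:**

Suppose $F$ has $i$ forward and $j$ backward edges for $a$. Both $x_a+i\Delta$ and $x_a-j\Delta$ respect the bounds, and hence so does $x_a+(i-j)\Delta$. Put $\varphi(k)=C_a(x_a+k\Delta)-C_a(x_a)$. Convexity gives

$$\varphi(i-j)\le\varphi(i)+\varphi(-j).$$

The right side is the total length of the first $i$ forward and the first $j$ backward edges, so it is at most the length of the edges in $F$ that belong to $a$. Summing over $a$ gives (2).

Conversely, let $g$ be a balanced circulation with $x+\Delta g$ admissible. For each $a$, take the first $|g_a|$ edges of the bundle with the sign of $g_a$. This balanced set yields $g$ and attains equality in (2). The last claim follows. ∎

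The next lemma links consecutive scales.

**Lemma 3:**

If $x$ is $2\Delta$-optimal, then the edges of rank at least $4$ in $N(x,\Delta)$ contain no negative cycle, valid or not.

**Proof:**

Let $K$ be a cycle of such edges. It contains at most one edge from each bundle. So the four cycles $K,K,K',K'$ together use each bundle $0$, $2$ or $4$ times, and they use mated bundles equally often.

Let $F$ consist of that many lowest-ranked edges from each bundle. We have replaced edges of rank at least $4$ by parallel edges of rank at most $4$. Hence $F$ is balanced and $\ell(F)\le4\ell(K)$. All entries of $g(F)$ are even, so $2\Delta$-optimality and (2) give

$$0\le C\big(x+\Delta g(F)\big)-C(x)\le\ell(F)\le4\ell(K). \qquad ∎$$

## 5. The Algorithm for Convex Costs

The input is an admissible balanced flow $x^0$ and an integer $U\ge2$. We require that every admissible balanced flow of the same value differs from $x^0$ by at most $U$ on each edge. Any upper bound $U\geq 2$ on the capacities will do.

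As in [5], we first compute a maximal balanced flow without regard to costs, and we take it as $x^0$. If its value in a matching network is $b>0$, we may take $U=1+b$, which is the choice made in [5]. If $b=0$ in such a network, there is nothing to do.

```
begin
  x := x⁰,  Δ := 2^⌊log₂ U⌋
  while Δ ≥ 1 do
  begin
    H := the edges of N(x,Δ) of rank at least 4,  F := ∅
    for r = 3, 2, 1 and each pair {e, e'} of rank r do
    begin
      find a shortest valid path p in H_F from the head of e to its tail
      add e and e' to H
      if p exists and K := p + e has ℓ_F(K) < 0 then F := F △ (K ∪ K')
    end;
    x := x + Δ·g(F),  Δ := Δ/2
  end;
end;
```

**Theorem 1:**

The algorithm returns a flow of minimal cost among the admissible balanced flows with the value of $x^0$. In particular, if $x^0$ is maximal, it returns a maximal balanced flow of minimal cost.

**Proof:**

We show that each phase begins with a $2\Delta$-optimal flow and ends with a $\Delta$-optimal one. In the first phase $2\Delta>U$, so $x^0$ is the only admissible flow of the form $x^0+2\Delta g$ and is $2\Delta$-optimal.

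Suppose $x$ is $2\Delta$-optimal. A balanced set is a disjoint union of cycles, so by Lemma 3 the empty set is a shortest balanced set of the initial graph $H$. By Lemma 1, $F$ remains a shortest balanced set after every insertion. At the end $H=N(x,\Delta)$, and by Lemma 2 the new flow is $\Delta$-optimal.

The value never changes, and the last phase has $\Delta=1$. ∎

**Theorem 2:**

Given $x^0$, the algorithm makes at most $3m(\lfloor\log_2U\rfloor+1)$ shortest valid path computations. It can be implemented in time $O(\log U\cdot m\cdot S(n,m))$.

**Proof:**

There are $\lfloor\log_2U\rfloor+1$ phases. Each has $2m$ bundles, and hence at most $3m$ mated pairs of rank at most $3$. By Lemma 1, no path computation meets a negative valid cycle. It remains to run each computation on a graph with $O(m)$ edges.

Before each computation, replace the edges of $F$ in every bundle by equally many of the lowest-ranked edges of that bundle in $H$. Then $F$ is still a shortest balanced set. Since ranks are inserted in decreasing order, two counters per bundle now describe $H$ and $F$.

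In $H_F$ a bundle splits into two classes of parallel edges, the reversed ones and the others. Order each class by length, breaking ties in the same way in mated classes, and keep only its first two edges. A valid path uses at most one edge from a class and at most one from the mated class. If it uses only one of these classes, we may substitute the first edge of that class. If it uses both, the two edges occupy different positions, and we may substitute the first edge of one class and the second of the other. The path stays valid and gets no longer.

At most $8m$ edges remain, and they are read off from the counters in $O(m)$ time. ∎

## 6. Possible Improvements

The estimate $S(n,m)=O(m\log n)$ quoted in [5] is the bound of [14] for nonnegative lengths, so it cannot be substituted into Theorem 2. The time $O(m^2\log n\log U)$ that it would give can nevertheless be reached, by carrying out each phase with Gabow's algorithm. Theorems 1 and 2 do not depend on this section.

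An *$f$-factor* of an undirected multigraph is an edge set with degree $f(v)$ at each vertex $v$, where loops count twice. We use the following form of the algorithm in [12, Section 5]. The treatment of parallel edges is in the efficiency analysis preceding Theorem 5.9 of the arXiv version.

> Let a multigraph with edge weights $w$ have $\nu$ vertices, $\mu$ adjacent vertex pairs and an $f$-factor, and let parallel edges be listed in order of weight. Suppose we are given an edge set $M$ with $\deg_M\le f$ and numbers $y(v)$ such that $y(u)+y(v)\le w(uv)$ for edges in $M$ and $y(u)+y(v)\ge w(uv)$ for all other edges. Started from $M$ and $y$, the algorithm finds a maximum weight $f$-factor in $\frac12\sum_v f(v)-|M|$ searches, each taking $O(\mu+\nu\log\nu)$ time.

**Theorem 3:**

On a matching network, given a maximal balanced flow of value $b>0$, one of minimal cost can be found in time $O(m(m+n\log n)\log U)$, where $U=1+b$.

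**Proof:**

It suffices to find a shortest balanced set of $N(x,\Delta)$ in time $O(m(m+n\log n))$ when $x$ is $2\Delta$-optimal. The algorithm of Section 5 adds at most two edges per bundle to $F$ in each of at most $3m$ steps. So we may keep only the first $6m$ edges of each bundle, and list them in $O(m^2)$ time.

Put $W=X\cup\{t\}$. Every edge runs between $W$ and $W'$. We define a multigraph on $W$ and an edge set $M_0$ as follows, for $u,v\in W$.

- A mated pair $\{uv',vu'\}$ of length $\lambda$ each becomes an edge $uv\notin M_0$ of weight $-\lambda$.
- A mated pair $\{u'v,v'u\}$ of length $\lambda$ each becomes an edge $uv\in M_0$ of weight $\lambda$.

Let $f=\deg_{M_0}$, and identify a set $F=F'$ with the corresponding set of undirected edges. Then $F$ is balanced exactly when $M_0\triangle F$ is an $f$-factor, and that factor has weight $w(M_0)-\ell(F)/2$. Each family of parallel edges comes from two sorted bundles and their mates, so it can be sorted by merging.

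By Lemma 3, the Bellman–Ford algorithm on the edges of rank $4$ finds in $O(nm)$ time a function $\pi$ with $\ell(uv)+\pi(u)-\pi(v)\ge0$ on those edges. The same inequality then holds for all higher ranks. Put $y(u)=(\pi(u)-\pi(u'))/2$. Adding the inequalities of two mates shows that $M_0$ and $y$ satisfy the starting condition on all edges of rank at least $4$.

Let $Z$ be the set of edges that violate the condition, so that $|Z|\le3m$. Then $M=M_0\triangle Z$ satisfies it everywhere. To obtain $\deg_M\le f$, add a new vertex $\omega$ with $f(\omega)=0$. For each end $v$ of each edge of $Z$, add an edge $v\omega$ of weight $0$ outside $M$, and raise $f(v)$ and $f(\omega)$ by one. Set $y(\omega)=\max_v(-y(v))$.

Every $f$-factor now contains all the new edges, so the problem is unchanged. The starting condition holds, and

$$\tfrac12\sum_v f(v)-|M|\le3|Z|\le9m.$$

Each of these searches takes $O(m+n\log n)$ time. ∎

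## 7. Conclusion

Once a maximal balanced flow is known, convex costs can be minimized with $O(m\log U)$ shortest valid path computations in graphs without negative valid cycles. The algorithm keeps the flow admissible, balanced and maximal throughout. At each scale it withholds the first three edges of every bundle, which removes all negative cycles, and then puts them back one mated pair at a time.

## REFERENCES

[1] W. T. Tutte, "Antisymmetrical Digraphs," *Canadian Journal of Mathematics*, Vol. 19, 1967, pp. 1101-1117.

[2] W. Kocay and D. Stone, "Balanced Network Flows," *Bulletin of the Institute of Combinatorics and Its Applications*, Vol. 7, 1993, pp. 17-32.

[3] C. Fremuth-Paeger and D. Jungnickel, "Balanced Network Flows. I. A Unifying Framework for Design and Analysis of Matching Algorithms," *Networks*, Vol. 33, 1999, pp. 1-28.

[4] A. V. Goldberg and A. V. Karzanov, "Maximum Skew-Symmetric Flows and Matchings," *Mathematical Programming*, Vol. 100, 2004, pp. 537-568.

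[5] H. Soller, "Balanced Min Cost Flow on Skew Symmetric Networks with Convex Costs," *Open Journal of Discrete Mathematics*, Vol. 3, 2013.

[6] J. Edmonds and R. M. Karp, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *Journal of the ACM*, Vol. 19, 1972, pp. 248-264.

[7] M. Minoux, "Solving Integer Minimum Cost Flows with Separable Convex Cost Objective Polynomially," *Mathematical Programming Study*, Vol. 26, 1986, pp. 237-239.

[8] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, "Network Flows: Theory, Algorithms, and Applications," Prentice Hall, 1993.

[9] D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, Vol. 37, 1990, pp. 843-862.

[10] R. P. Anstee, "A Polynomial Algorithm for b-Matchings: An Alternative Approach," *Information Processing Letters*, Vol. 24, 1987, pp. 153-157.

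[11] C. Fremuth-Paeger and D. Jungnickel, "Balanced Network Flows. V. Cycle-Canceling Algorithms," *Networks*, Vol. 37, 2001, pp. 202-209.

[12] H. N. Gabow, "Data Structures for Weighted Matching and Extensions to b-Matching and f-Factors," *ACM Transactions on Algorithms*, Vol. 14, 2018, Article 39. arXiv:1611.07541.

[13] A. Lassota and K. Ligthart, "Parameterized Algorithms for Matching Integer Programs with Additional Rows and Columns," 2025. arXiv:2503.05548.

[14] A. V. Goldberg and A. V. Karzanov, "Path Problems in Skew-Symmetric Graphs," *Combinatorica*, Vol. 16, 1996, pp. 353-382.

[15] C. Fremuth-Paeger and D. Jungnickel, "Balanced Network Flows. VII. Primal-Dual Algorithms," *Networks*, Vol. 39, 2002, pp. 35-42.
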